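# How Deep Should the Code Be? Finding the Source in Trees by Higher-Dimensional Structural Entropy

Claude

*Autonomous unpublished manuscript*

The infected tree entropy (ITE) of Zhang et al. locates the source of a cascade by coding the infected tree with one level of modules, the branches at a candidate node. Structural entropy allows any number of levels, and we ask whether a code with $k$ levels finds the source better. For the susceptible-infected model with exponential delays on a regular tree of degree $d\ge3$, the answer is not monotone in $k$. As the infection size $N$ grows, every fixed depth, including the original ITE, is strictly worse than maximum likelihood. A depth that tends to infinity but stays below $\gamma_1\log N$ attains the optimal detection probability. Optimality is lost at depth $\gamma\log N$ for $\gamma_1<\gamma<\gamma_2$, and it returns for $\gamma>\gamma_2$. We determine both thresholds, and in each regime the number of top-ranked nodes needed to contain the source. The full-depth estimator runs in linear time and also benefits from heterogeneity. On trees whose degrees alternate between a fixed $d\ge 3$ and a large $\Delta$, it detects a source of degree $d$ with probability of order $\Delta^{-1/2}$ as $N\to\infty$. No estimator that ignores node labels has a better order, whereas the rumor center and the original ITE achieve only $O(\Delta^{-1})$.

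**Additional Key Words and Phrases:** Source detection, structural entropy, confidence sets, multiplicative cascades

## 1 INTRODUCTION

A rumor or a computer virus is usually noticed long after it starts, when little evidence remains beyond the set of nodes it has reached. Source detection asks for the initiator given this single snapshot. Under the **susceptible-infected** (**SI**) model on regular trees, the **maximum likelihood** (**ML**) estimator is the rumor center of Shah and Zaman [15]. On irregular trees it loses this status.

Zhang et al. [17] proposed to treat the problem as one of compression. Each candidate node cuts the infected tree into branches, and their ITE estimator selects the candidate whose branches have the least two-dimensional structural entropy [12]. They bound its limiting detection probability on regular trees between a positive constant and $1/2$. Their simulations there barely separate it from ML, and they argue that it has an advantage on heterogeneous trees.

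The restriction to two dimensions is a choice. An infection that enters a branch divides again at the next node, so each candidate defines a whole hierarchy of modules, and structural entropy is defined for hierarchies. Additional levels never lengthen the code. *Does the shorter code point to the source more accurately?*

We answer this question for the depth-$k$ ITE, of which the original is the case $k=1$. Our contributions are as follows.

— **Detection.** On regular trees with $d\ge3$ there are four regimes of depth, in which the estimator is in turn asymptotically suboptimal, optimal, suboptimal and optimal (Theorem 1). The upper threshold $k\sim\gamma_2\log N$ itself is not covered.

— **Ranking.** On the same trees, the length of a list that misses the source with probability $\varepsilon$ is polynomial in $1/\varepsilon$ in the first and third regimes, with exponents that we find exactly. It is subpolynomial in the second regime and smallest possible in the fourth (Theorem 2).

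— **Heterogeneity.** On biregular trees with one degree fixed and the other large, the full-depth estimator is optimal up to a constant factor among estimators that ignore labels. It beats both the rumor center and the original ITE by an unbounded factor (Theorem 3).

**Organization.** Section 2 reviews earlier work. Section 3 defines the estimator, and Section 4 shows how to compute it. The results are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2 RELATED WORKS

### 2.1 Source Detection in Trees

Shah and Zaman [15, 16] computed the limiting ML detection probability $p_d$ on the $d$-regular tree; for example, $p_3=1/4$. They also showed that the rumor center minimizes the sum of distances to the infected nodes. Bubeck et al. [5] introduced confidence sets of bounded size for the root of a growing tree, and Khim and Loh [11] constructed them for the SI model. On regular trees, ranking by rumor centrality gives the best such sets [8]. Addario-Berry et al. [1] proved the sharp bound $\exp(O(\sqrt{\log(1/\varepsilon)}))$ on their size.

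Closest in spirit to Theorem 2 is the work of Coll Josifov et al. [7], who compare the rank of the root under five classical centralities in random recursive trees. Our treatment of fixed depth follows the approach of [5, 7], which counts the nodes with large subtrees.

### 2.2 Structural Entropy and Tree Profiles

Li and Pan [12] defined structural entropy in all dimensions. Pan et al. [14] rewrote it as a sum over edges, and Proposition 1 starts from their identity. To our knowledge, its use for source detection has been confined to dimension two.

At logarithmic depth, our estimator depends on the levels of the infected tree that lie far from the source. Biggins [4] and Chauvin et al. [6] showed that additive martingales govern the sizes of such levels in branching random walks and binary search trees. We adapt that idea to sums of entropy terms at a fixed infection size. The tails of the martingale limits are due to Guivarc'h [10] and Liu [13].

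## 3 INFORMATION SOURCE ESTIMATOR

### 3.1 Spreading Model

The network is an infinite tree of bounded degree, with source $v^*$. Each edge transmits after an independent exponential delay of mean one. We observe the tree $G_N$ of the first $N$ infected nodes, together with their network degrees.

Table 1 lists the notation. Logarithms are natural, $c$ and $C$ denote positive constants, and $\asymp$ means equality up to constant factors.

**Table 1. Notation and Definition**

| Notation | Definition |
|---|---|
| $d_v$, $d_{v(inf)}$ | degree of $v$ in the network and in $G_N$ |
| $T_u^v$ | subtree of $u$ when $G_N$ is rooted at $v$, so that $T_v^v=G_N$ |
| $\mathrm{vol}(X)$, $V$ | $\sum_{v\in X}d_v$, and $\mathrm{vol}(G_N)$ |
| $g_X$ | number of network edges with exactly one end in $X$ |
| $H(\cdot)$ | Shannon entropy of a probability vector |
| $\mathbf P_c$ | probability that the estimate equals $v^*$ |

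### 3.2 Source Detection Problem

An estimator, possibly randomized, is *label-free* if it commutes with the automorphisms of the network. Let
$$\pi_N(v)\propto\prod_{u\in G_N}|T_u^v|^{-1}$$
be rumor centrality, normalized to have sum one. Its maximizer, the rumor center, has no branch with more than $N/2$ nodes.

On a regular tree, all infection orders are equally likely. Moreover, the number of embeddings of a finite tree that send a given node to $v^*$ does not depend on that node. Hence every label-free estimator satisfies [8, 15]
$$\mathbf P_c=\mathbb E\,\pi_N(\hat v).\tag{1}$$
For the same reason, the $K$ nodes with the largest $\pi_N$ form an optimal list of length $K$.

### 3.3 Depth-$k$ ITE Based Source Estimator

An *encoding tree* partitions $G_N$ recursively into modules, ending in single nodes. Writing $X^-$ for the parent of a module $X$, its structural entropy is
$$\sum_{X\text{ below the root}}\frac{g_X}{V}\log\frac{\mathrm{vol}(X^-)}{\mathrm{vol}(X)}.$$

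**Definition 1 (Depth-$k$ Infected Tree Entropy).** Let $v\in G_N$ and $k\in\{1,2,\dots,\infty\}$. Start from the module $T_v^v$. If $\mathrm{dist}(u,v)<k$, split $T_u^v$ into $\{u\}$ and the subtrees of the children of $u$. If $\mathrm{dist}(u,v)=k$, split $T_u^v$ into single nodes. The structural entropy of this encoding tree is denoted by $\mathcal H_k(v,G_N)$.

The *depth-$k$ estimator* minimizes $\mathcal H_k(v,G_N)$ over $v$, with uniform tie-breaking. Its code has dimension at most $k+1$, and $k=1$ is the estimator of [17]. The rank of the source and the required list length are
$$R_N=\#\{v:\mathcal H_k(v,G_N)\le\mathcal H_k(v^*,G_N)\},\qquad K(\varepsilon)=\min\{K:\limsup_{N}\mathbf P(R_N>K)\le\varepsilon\}.$$

## 4 ALGORITHM FOR TREES

For a rooted tree $T$ whose root has child subtrees $T_1,T_2,\dots$, and for adjacent infected nodes $v,w$, put
$$\psi(T)=\sum_j(|T_j|-1)\log\frac{\mathrm{vol}(T)}{\mathrm{vol}(T_j)},\qquad A_k(v,w)=\sum_{u\in T_w^v,\ \mathrm{dist}(u,v)=k}\psi(T_u^v).$$

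**Proposition 1.** *Up to a term that does not depend on $v$ or $k$, the quantity $\frac V2\mathcal H_k(v,G_N)$ equals*
$$F_k(v)=(N-1)\log V-\sum_{\mathrm{dist}(u,v)<k}\psi(T_u^v).\tag{2}$$
*For adjacent $v,w$, with $q=\mathrm{vol}(T_w^v)/V$,*
$$F_\infty(w)-F_\infty(v)=(d_{w(inf)}-1)\log\frac1q-(d_{v(inf)}-1)\log\frac1{1-q},\tag{3}$$
$$F_k(w)-F_k(v)=F_\infty(w)-F_\infty(v)+A_k(w,v)-A_k(v,w).\tag{4}$$

*Proof.* Consider an edge $e=xy$ with $y$ infected. Its contributions over the modules that contain $y$ but not $x$ telescope. If $x$ is uninfected they sum to $V^{-1}\log(V/d_y)$. Otherwise they sum to $V^{-1}\log(\mathrm{vol}(X_e)/d_y)$, where $X_e$ is the smallest module containing $e$. We may therefore take
$$F_k(v)=\sum_{e\in G_N}\log\mathrm{vol}(X_e).\tag{5}$$
Splitting a module $T$ into branches moves $|T_j|-1$ edges from $T$ to each $T_j$, which gives (2).

For $k=\infty$, the module $X_e$ is the subtree of the upper end of $e$. Moving the root from $v$ to $w$ replaces $d_{v(inf)}\log V+(d_{w(inf)}-1)\log(qV)$ by $d_{w(inf)}\log V+(d_{v(inf)}-1)\log((1-q)V)$. This gives (3).

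Finally, $F_k(v)-F_\infty(v)=\sum_{\mathrm{dist}(u,v)\ge k}\psi(T_u^v)$. The same move removes the terms of $A_k(v,w)$ from this sum and adds those of $A_k(w,v)$, which gives (4). □

Two passes over the tree give the size and volume of every branch. The messages then satisfy
$$A_1(v,w)=\psi(T_w^v),\qquad A_{j+1}(v,w)=\sum_{x\sim w,\ x\ne v}A_j(w,x).\tag{6}$$
Each sum is a total at $w$ minus one term, so a round costs $O(N)$. Thus all nodes are scored in $O(kN)$ arithmetic operations. At full depth only (3) is needed, and the cost is $O(N)$.

## 5 MAIN RESULTS

### 5.1 Loss and Recovery of Optimality on Regular Trees

Fix $d\ge3$ and put $b=d-1$. Let $z_*\in(1,e)$ solve $bz(1-\log z)=1$, and set
$$\gamma_1=\frac{d-1}{d-2},\qquad\gamma_2=z_*\gamma_1.$$
We consider four regimes for a deterministic depth $k=k(N)$:

- **(I)** $k$ is fixed and finite.
- **(II)** $k\to\infty$ and $\limsup k/\log N\le\gamma_1$.
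- **(III)** $k/\log N\to\gamma\in(\gamma_1,\gamma_2)$.
- **(IV)** $\liminf k/\log N>\gamma_2$, which includes $k=\infty$.

**Theorem 1.** *On the $d$-regular tree with $d\ge3$, the detection probability of the depth-$k$ estimator converges in each regime, and*
$$\lim_{N\to\infty}\mathbf P_c\ \begin{cases}<p_d&\text{in regimes I and III,}\\=p_d&\text{in regimes II and IV.}\end{cases}$$

The thresholds correspond to the typical and the largest distance of an infected node from the source. For $d=3$ they are $2$ and $4.311\ldots$, the latter being the height constant of binary search trees [9].

The intuition comes from (4), where two neighbors are compared through what lies at distance $k$ on either side. Below the typical distance, this measures the sizes of the two sides faithfully. Beyond it, the comparison is dominated by a small population of unusually fast infection chains. Once $k$ exceeds the largest distance, the $A_k$ terms vanish and only (3) remains.

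### 5.2 Ranking the Source on Regular Trees

**Theorem 2.** *On the $d$-regular tree with $d\ge3$, the rank $R_N$ converges in probability to a finite random variable $R$ in each regime. The following hold as $\varepsilon\to0$, with constants that may depend on $d$, on $k$ in regime I, and on $\gamma$ in regime III.*

- *In regime I, $K(\varepsilon)\asymp\varepsilon^{-(d-2)/(k(d-2)+1)}$.*
- *In regime II, $\log K(\varepsilon)\sim\log b\cdot\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*
- *In regime III, $K(\varepsilon)\asymp\varepsilon^{-\log b/(2\chi\log z)}$. Here $z=\gamma/\gamma_1$, and $\chi$ is the unique root larger than $1$ of $bz^\chi=1+\chi(bz-1)$.*
- *In regime IV, $K(\varepsilon)$ equals the list length of the ML ranking. It is therefore the smallest possible for a label-free method, and it is $\exp(O(\sqrt{\log(1/\varepsilon)}))$ by [1, Theorem 1.2].*

For $d=3$, the original ITE needs on the order of $\varepsilon^{-1/2}$ nodes, and depth three needs $\varepsilon^{-1/4}$. Depth $(2+\sqrt2)\log N$ has $\chi=2$ and needs $\varepsilon^{-0.32\ldots}$. This much shorter code thus ranks the source worse than the code of depth three.

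### 5.3 Advantages with Heterogeneity of Biregular Trees

In the $(d,\Delta)$-biregular tree, every edge joins an *ordinary node* of degree $d$ to a *hub* of degree $\Delta$.

**Theorem 3.** *Fix $d\ge3$. There are $c,C>0$ such that the following hold on the $(d,\Delta)$-biregular tree for all sufficiently large $\Delta$, when the source is an ordinary node.*

1. *The full-depth estimator has $\liminf_N\mathbf P_c\ge c\Delta^{-1/2}$.*
2. *The rumor center and the original ITE estimator have $\limsup_N\mathbf P_c\le C\Delta^{-1}$.*
3. *Every label-free estimator has $\limsup_N\mathbf P_c\le C\Delta^{-1/2}$.*

*Remark:* Hubs make up a fraction $d/(d+\Delta)$ of a finite biregular graph. All three bounds therefore persist if the source is a hub with that probability.

## 6 PROOFS

Root the network at $v^*$. A node $u$ has level $|u|$, parent $u^-$, incoming delay $\xi_u$ and infection time $\tau_u$. Let $T_u(s)$ be the tree formed by $u$ and its infected descendants at time $\tau_u+s$; it is empty for $s<0$. Let $\Gamma_n$ denote a sum of $n$ independent mean-one exponentials.

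### 6.1 Proof of Theorem 1

We identify a limiting score in each regime and compare it with the likelihood.

**Limiting masses.** Put $\beta=d-2$ and $a=1/\beta$. For $u\ne v^*$, the boundary size $\beta|T_u(s)|+1$ is a Markov branching process. Hence $e^{-\beta s}|T_u(s)|$ converges almost surely and in $L^2$ to $(b/\beta)U_u$, where $U_u>0$ has mean one [2, Chapter III]. Consequently, the time $t_N$ of the $N$-th infection satisfies
$$t_N-a\log N\to\zeta\quad\text{almost surely},\tag{7}$$
for a finite random variable $\zeta$. Also,
$$|T_u^{v^*}|/N\to\mu(u)\propto e^{-\beta\tau_u}U_u.$$

The split vectors $D_u=(\mu(x)/\mu(u))_{x^-=u}$ are independent and symmetric Dirichlet with parameter $a$ [1, Proposition 3.1]. A coordinate is $\mathrm{Beta}(a,1+a)$ at the source. Elsewhere it is $\mathrm{Beta}(a,1)$, which is the law of $e^{-\beta\xi}$. Since $b/(1+2\beta)<1$, second moments give $\max_{|u|=j}\mu(u)\to0$ almost surely.

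**Cascade weights.** Put $z=1$ in regime II and $z=\gamma/\gamma_1$ in regime III. Define
$$\theta=bz-1,\qquad\rho(p)=\frac{bz^p}{1+p\theta}.$$
The function $\log\rho$ is strictly convex and vanishes at $1$. Its derivative there is $\log z-1+1/(bz)$, which is negative because $z<z_*$. Fix $p\in(1,2]$ with $\rho(p)<1$. When $z>1$ we have $\rho(p)\to\infty$ as $p\to\infty$, so $\chi$ is well defined.

For $u\ne v^*$, consider the mean-one martingale
$$W_u^{(n)}=z^n\sum_xe^{-\theta(\tau_x-\tau_u)},$$
where $x$ runs over the nodes $n$ generations below $u$. The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered $X_i$. It bounds the $p$-th moment of the $n$-th increment by $C\rho(p)^n$. So $W_u^{(n)}$ converges almost surely and in $L^p$ to a mean-one limit satisfying
$$W_u=\sum_{x^-=u}ze^{-\theta\xi_x}W_x.\tag{8}$$
As $\mathbf P(W_u=0)=\mathbf P(W_u=0)^b$, this limit is positive.

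Set $Y(u^-,u)=e^{-\theta\tau_u}W_u$. These weights satisfy
$$Y(v,w)=z\sum_{x\sim w,\ x\ne v}Y(w,x).\tag{9}$$
We define the upward weights $Y(u,u^-)$ by the same rule, inductively in $|u|$.

**Limiting scores.** Let $h_k(v)$ be the entropy of the limiting masses of the trees $T_u^v$ with $\mathrm{dist}(u,v)=k$. Define $S$ by $S(v^*)=0$ and
$$\begin{aligned}S(v)&=h_k(v^*)-h_k(v)&&\text{in I},\\S(u)-S(u^-)&=Y(u,u^-)-Y(u^-,u)&&\text{in II and III},\\S(u)-S(u^-)&=\log\frac{1-\mu(u)}{\mu(u)}&&\text{in IV}.\end{aligned}$$

In regimes II and III, (9) gives $Y(x,w)>Y(w,v)$ and $Y(w,x)<Y(v,w)$ for every path $v,w,x$. Thus $S$ is *convex*: its increments increase along every path.

When $z=1$, the martingale $W_u^{(n)}$ is the conditional mean of $U_u$ given $n$ generations of delays, so $W_u=U_u$. In regime II, the increment $S(u)-S(u^-)$ is therefore a common positive multiple of $1-2\mu(u)$.

The following lemma is proved at the end of this subsection.

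**Lemma 1.** *In each regime there are $\lambda_N>0$, possibly random, such that $(F_k(v)-F_k(v^*))/\lambda_N\to S(v)$ in probability for each $v$. Almost surely, $S(v)\ne0$ for $v\ne v^*$ and the set $\{S\le0\}$ is finite. With probability tending to one, this set equals $\{v\in G_N:F_k(v)\le F_k(v^*)\}$.*

It follows that $R_N\to R=\#\{S\le0\}$ in probability and that $\mathbf P_c\to\mathbf P(R=1)$.

**Regimes II and IV.** The nodes with $\mu>1/2$ form a finite path from the source. Its last node $v_c$ is the limit of the rumor center, so $p_d=\mathbf P(v_c=v^*)$. In these two regimes, the increment of $S$ at $u$ has the sign of $1/2-\mu(u)$. Hence $R=1$ exactly when $v_c=v^*$.

**Regimes I and III.** We have
$$\frac{\pi_N(u)}{\pi_N(u^-)}=\frac{|T_u^{v^*}|}{N-|T_u^{v^*}|}.$$
Beyond some random level, these ratios are all at most $1/(2b)$ for large $N$. By dominated convergence, $\pi_N$ converges almost surely in $\ell^1$ to a distribution $\pi$ whose unique maximum is at $v_c$.

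Let $\mathcal E$ be the event that $v_c$ does not minimize $S$. By (1) and Lemma 1,
$$p_d-\lim_N\mathbf P_c\ge\mathbb E\Big[\Big(\pi(v_c)-\max_{v\ne v_c}\pi(v)\Big)\mathbf 1_{\mathcal E}\Big].$$
It suffices to prove that $\mathbf P(\mathcal E)>0$. Let $w_1,\dots,w_d$ be the neighbors of the source.

In regime I, consider the following degenerate splits. The source gives mass $1/2$ to each of $w_1$ and $w_2$. Each node at levels $1,\dots,k-1$ passes all its mass to one child. The level-$k$ node that carries the mass of $w_1$ divides it equally between two children. Then $h_k(v^*)=\log2$ and $h_k(w_1)=\frac32\log2$. Since $d\ge3$, there is an open set of nearby splits on which $S(w_1)<0$ and all $\mu(w_i)<1/2$. This set has positive probability, and on it $v_c=v^*$, so $\mathcal E$ holds.

In regime III, choose $\delta>0$ with $(1+\delta)^{\theta/\beta}<z$. The pairs $(U_{w_i},W_{w_i})$ are i.i.d. and independent of the delays at the source. So the following hold together with positive probability:

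- all these pairs are close to one point of their support in $(0,\infty)^2$;
- $e^{\beta(\xi_{w_2}-\xi_{w_1})}$ is close to $1+\delta$;
- the delays $\xi_{w_i}$ with $i\ge3$ are much larger than $\xi_{w_2}$.

Then $\mu(w_1)>1/2$, so $v_c$ lies in the branch of $w_1$. Also $Y(v^*,w_1)<zY(v^*,w_2)\le Y(w_1,v^*)$, so $S(w_1)>0$. Convexity gives $S(v_c)>0=S(v^*)$. This proves Theorem 1. □

To prove Lemma 1 we need two further lemmas. The first controls distant candidates, and the second identifies the messages.

**Lemma 2.** *If all degrees are at most $\Delta$, there is $\eta=\eta(\Delta)>0$ such that $\mathrm{vol}(T_u^{v^*})\le\eta V$ implies $F_\infty(v)\ge F_\infty(u)-1$ for all $v\in T_u^{v^*}$.*

*Proof.* Choose $\eta\le1/e$ with $\Delta\log\frac1{1-\eta}\le1$, and walk down from $u$ to $v$. By (3), a step to a non-leaf of $G_N$ does not decrease $F_\infty$. Only the last step can reach a leaf, and it decreases $F_\infty$ by at most one. □

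**Lemma 3.** *In regimes II and III there are random $\lambda_N\to\infty$ such that $A_k(v,w)/\lambda_N\to Y(v,w)$ in probability for each ordered edge $(v,w)$. Moreover, the sequence*
$$\lambda_N^{-1}\sum_{j\ge1}\max_{|u|=j}A_k(u^-,u)$$
*is tight, where uninfected nodes contribute zero.*

*Proof.* Write $t=a\log N$. Steps 1 to 3 use only that $k,t\to\infty$ and $\max\{1,k/(bt)\}\to z$. They therefore remain valid after bounded shifts of $k$ and $t$.

*Step 1: the scale.* For $s\ge0$ let
$$y_n(s)=e^{-s}\sum_{i\ge n}\frac{(bs)^i}{i!}=e^{\beta s}\,\mathbf P(\Gamma_n\le bs).$$
Set $y_n(s)=0$ for $s<0$, and write $y=y_k(t)$. We have
$$\frac{y_k(t)}{y_{k-1}(t)-y_k(t)}=\sum_{i\ge1}\frac{(bt)^i}{k(k+1)\cdots(k+i-1)}.\tag{10}$$
If $z>1$, this tends to $1/(z-1)$ by dominated convergence. If $z=1$, it tends to infinity by Fatou's lemma. So $y_{k-1}(t)/y_k(t)\to z$. Since $y_k'=by_{k-1}-y_k$, for fixed $j\in\mathbb Z$ and $r\in\mathbb R$ we obtain
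$$y_{k+j}(t+r)/y\to z^{-j}e^{\theta r}.\tag{11}$$

Next, there are $z_N\to z$ and $\theta_N\to\theta$ such that, for large $N$,
$$y_{k-j}(t-r)\le C(j+1)z_N^{\,j}e^{-\theta_Nr}y\qquad(0\le j\le k,\ r\ge0).\tag{12}$$
If $z=1$, take $z_N=y_{k-1}(t)/y$ and $\theta_N=\beta$. Then (12) holds because (10) decreases in $k$ and $e^{-\beta s}y_n(s)$ is nondecreasing in $s$.

If $z>1$, take $z_N=k/(bt)$ and $\theta_N=bz_N-1$, so that
$$y_n(s)=e^{\theta_Ns}\sum_{i\ge n}z_N^{-i}\,\mathbf P(\mathrm{Poisson}(bz_Ns)=i).$$
By Stirling's formula, any Poisson mass at $i$ is at most $C/\sqrt{i+1}$, while $\mathbf P(\mathrm{Poisson}(k)=k)\ge c/\sqrt k$. Together with $k/(k-j+1)\le j+1$, these bounds give (12).

The same two bounds show, for any limit $z>1$ of $k/(bt)$, that
$$t^{-1}\log y\to bz(1-\log z)-1.\tag{13}$$
Thus $y\to\infty$ in regime III. By monotonicity in $k$, the same holds in regime II.

*Step 2: moments.* For $u\ne v^*$, let $X_n^u(s)$ be the sum of $\psi$ over the subtrees rooted in generation $n$ of $T_u(s)$. Let $m_n(s)$ be its mean, and put $f(s)=e^{-\beta s}m_0(s)$.

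We have $0\le\psi(T)\le d|T|$, and $\psi(T_u(s))/|T_u(s)|\to H(D_u)>0$. So $f$ is bounded, continuous and positive on $(0,\infty)$, with a positive limit at infinity. Exponential tilting gives
$$m_n(s)=b^n\,\mathbb E\,m_0(s-\Gamma_n)=y_n(s)\,\mathbb E[f(s-\Gamma_n/b)\mid\Gamma_n\le bs].$$
For $(n,s)=(k,t)$ and $r\ge0$, the conditional probability that $s-\Gamma_n/b\ge r$ equals $e^{\beta r}y_k(t-r)/y$. By (11), it tends to $e^{-(\theta-\beta)r}$. The conditional law therefore converges on $[0,\infty]$, with no mass at zero. Hence, for some $\kappa=\kappa(d,z)>0$,
$$m_{k+j}(t+r)/y\to\kappa z^{-j}e^{\theta r}.\tag{14}$$

Independent nonnegative variables satisfy
$$\mathbb E\Big(\sum X_i\Big)^p\le\sum\mathbb EX_i^p+\Big(\sum\mathbb EX_i\Big)^p.$$
Indeed, $X_i(\sum_lX_l)^{p-1}\le X_i^p+X_i(\sum_{l\ne i}X_l)^{p-1}$, and Jensen's inequality applies to the last factor. We use this at each generation, together with $m_n\le Cy_n$ and $\|X_0^u(s)\|_p\le Cy_0(s)$, to get
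$$\mathbb EX_n^u(s)^p\le C\sum_{i=0}^nb^i\,\mathbb E\,y_{n-i}(s-\Gamma_i)^p.$$
Put $\rho_N=bz_N^p/(1+p\theta_N)$, which tends to $\rho(p)<1$. Inserting (12) leaves the bounded series $\sum_i(i+1)^p\rho_N^i$, and so
$$\|X_{k-j}^u(t-r)\|_p\le C(j+1)z_N^{\,j}e^{-\theta_Nr}y\qquad(0\le j\le k,\ r\ge0).\tag{15}$$

*Step 3: convergence at deterministic times.* Condition on the first $j$ generations of delays below $u$. By (14), the conditional mean of $X_k^u(t)/y$ tends to $\kappa W_u^{(j)}$. By (15) and the von Bahr–Esseen inequality, the deviation from this mean has $p$-th moment at most $C(j+1)^p\rho_N^j$. Letting $N\to\infty$ and then $j\to\infty$ gives $X_k^u(t)/y\to\kappa W_u$ in probability. Applying this to shifted sequences and using (11), we obtain
$$X_{k+j}^u(t+r)/y\to\kappa z^{-j}e^{\theta r}W_u\quad\text{in probability}.\tag{16}$$

*Step 4: passage to the $N$-th infection.* On a regular tree, adding a leaf never decreases $\psi$. To see this, suppose the tree has size $n$ and the leaf joins a child subtree of size $m$. The corresponding term changes by
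$$m\log\frac{n+1}{m+1}-(m-1)\log\frac nm.$$
This vanishes at $n=m$ and increases in $n\ge m$. The other terms do not decrease, and a new child of the root contributes zero.

The left side of (16) is therefore monotone in $r$. Its limit is continuous, so the convergence is uniform on bounded intervals, in probability. Now $A_{k+j}(u^-,u)=X_{k+j-1}^u(t_N-\tau_u)$. With $\lambda_N=\kappa ze^{\theta\zeta}y$, it follows from (7) that
$$A_{k+j}(u^-,u)/\lambda_N\to z^{-j}Y(u^-,u).$$
Recursions (6) and (9) extend this to upward edges, by induction on the level.

For tightness, fix $r$. On the event $t_N\le t+r$ we have $A_k(u^-,u)\le X_{k-1}^u(t+r-\tau_u)$. By (15), applied at time $t+r$,
$$\mathbb E\sum_{|u|=j}X_{k-1}^u(t+r-\tau_u)^p\le C_r\,y^p\Big(\frac b{1+p\theta_N}\Big)^j.$$
Since $b/(1+p\theta)\le\rho(p)<1$, the $p$-th roots of these bounds sum to $O(y)$. By (7), the event $t_N\le t+r$ has probability close to one when $r$ is large. □

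*Proof of Lemma 1.* We first treat convergence and distant candidates, one regime at a time.

In regime I, all but boundedly many edges lie inside the trees $T_u^v$ with $\mathrm{dist}(u,v)=k$. So (5) gives, uniformly in $v$,
$$\frac{F_k(v)}N=\log(dN)-\sum_{\mathrm{dist}(u,v)=k}\frac{|T_u^v|}N\log\frac N{|T_u^v|}+o(1).$$
This proves convergence with $\lambda_N=N$. If $|v|\ge L+k$, then one of these boundedly many trees contains everything outside the subtree of the level-$L$ ancestor of $v$. The sum is then uniformly small for large $L$ and $N$, whereas $h_k(v^*)>0$. Such nodes therefore lose to the source.

In regimes II and III, the increments (3) converge to finite limits, so convergence follows from (4) and Lemma 3. By (9), the upward weights are at least $\min_iY(w_i,v^*)>0$. The downward weights satisfy $\mathbb E\sum_{|u|=j}Y(u^-,u)^p\le C\rho(p)^j$, so their maximum over level $j$ tends to zero. Hence $\min_{|u|=L}S(u)\to\infty$.

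Once all level-$L$ subtrees have volume at most $\eta V$, Lemma 2 and (4) give, for every $v$ below a level-$L$ node $u$,
$$F_k(v)\ge F_k(u)-1-\sum_j\max_{|x|=j}A_k(x^-,x).$$
By the tightness in Lemma 3, all nodes beyond level $L$ lose to the source with a probability that tends to one as $N\to\infty$ and then $L\to\infty$.

In regime IV, choose $z>z_*$ with $z\gamma_1<\liminf k/\log N$. Put $t=a\log N$ and $n=\lceil bzt\rceil$. The expected number of level-$n$ nodes infected by time $t+r$ is
$$db^{n-1}\mathbf P(\Gamma_n\le t+r)\le2y_n(t+r),$$
which tends to zero by (13). By (7), no level-$n$ node is in $G_N$, with high probability. Since $k-n\to\infty$, we then have $F_k=F_\infty$ on any fixed ball around the source, and $F_k\ge F_\infty$ everywhere. Equation (3) gives convergence with $\lambda_N=b$. Again $\min_{|u|=L}S(u)\to\infty$, and Lemma 2 excludes distant nodes.

It remains to rule out ties. Fix $v\ne v^*$. In regimes II to IV, lengthening the delay from the source into a branch that does not contain $v$ strictly decreases every increment of $S$ on the path to $v$. So neither $S(v)$ nor any of these increments has an atom.

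In regime I, let $u$ lie $k-1$ generations below $v$. Given all splits except $D_u$, the value $h_k(v^*)$ is fixed, and $h_k(v)$ is a constant plus $\mu(u)H(D_u)$. This has no atom, because $H$ is strictly concave and $D_u$ has a density.

The signs of the finitely many remaining score differences thus agree with those of $S$, with probability tending to one. □

### 6.2 Proof of Theorem 2

By Lemma 1, it suffices to estimate the tail of $R=\#\{S\le0\}$.

**Regime I.** Put $\omega(x)=x\log(e/x)$. If a probability vector has at most $m$ entries and its largest entry is $1-\nu$, then
$$\tfrac12\omega(\nu)\le H\le(1+\log m)\,\omega(\nu).\tag{17}$$
The lower bound averages $H\ge\nu$ and $H\ge\nu\log(1/\nu)$. The upper bound follows by grouping the smaller entries.

Let $\nu(v)$ be this parameter for the vector that defines $h_k(v)$, and write $\nu=\nu(v^*)$. On $[0,1]$, the function $\omega$ is increasing and satisfies $\omega(xx')\le\omega(x)\omega(x')$. So there is $\lambda\in(0,1)$ such that $\nu(v)\le\lambda\nu(v')$ implies $h_k(v)<h_k(v')$.

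If $|v|\ge k$ and $u$ is the ancestor of $v$ at distance $k-1$, then one entry of the vector at $v$ is $1-\mu(u)$. Hence $\nu(v)\le\mu(u)$, with equality when $\mu(u)\le1/2$. Each $u\ne v^*$ arises from $b^{k-1}$ nodes $v$, so
$$\#\{u:\nu/\lambda\le\mu(u)\le1/2\}\le R\le C\,\#\{u:\mu(u)\ge\lambda\nu\}.\tag{18}$$

A level-$k$ mass is a product of $k$ independent factors, one $\mathrm{Beta}(a,1+a)$ and the others $\mathrm{Beta}(a,1)$. It is at least $1-\delta$ only if every factor is, and it is at least $1-\delta$ whenever every factor is at least $1-\delta/k$. Therefore
$$\mathbf P(\nu\le\delta)\asymp\delta^{k+a}\qquad(0<\delta\le1).\tag{19}$$

For $u\ne v^*$, let $M_u(\delta)$ count the nodes $x$ in the subtree of $u$ with $\mu(x)\ge\delta\mu(u)$. For $\delta\le1$,
$$\mathbb EM_u(\delta)=\sum_{j\ge0}b^j\,\mathbf P\big(\beta\Gamma_j\le\log(1/\delta)\big)=\frac{b/\delta-1}\beta\asymp\frac1\delta.$$

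We claim that $\sup_\delta\mathbb E(\delta M_u(\delta))^q<\infty$ for every integer $q\ge1$. For $q\ge2$, truncate the count after $n$ generations and call the supremum $f_n$. Expand the $q$-th power of
$$M_u(\delta)=1+\sum_{x^-=u}M_x\big(\delta\mu(u)/\mu(x)\big).$$
The mixed terms are bounded by induction on $q$, so $f_n\le C_q+\frac b{1+q\beta}f_{n-1}$. The coefficient is less than one, which proves the claim. The Paley–Zygmund inequality then gives $\mathbf P(M_u(\delta)\ge c/\delta)\ge c$.

For the upper bound, condition on the masses up to level $k$. By (18), $R\le C+C\sum_{|u|=k}M_u(\lambda\nu)$. Taking $q>k+a$ and using (19),
$$\mathbf P(R>K)\le\mathbb E\min\{1,C(K\nu)^{-q}\}\le CK^{-(k+a)}.$$

For the lower bound, suppose that $\nu\le\delta\le\lambda/8$. With conditional probability at least $c$, the first child $x$ of the heaviest level-$k$ node has mass in $[1/8,1/2]$ and satisfies $M_x(8\delta/\lambda)\ge c/\delta$. Then $R\ge c/\delta$ by (18). Thus $\mathbf P(R>K)\asymp K^{-(k+a)}$, as required.

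**Regime II.** Rescale $S$ so that its increments are $1-2\mu(u)$. A level-$\ell$ mass is a $\mathrm{Beta}(a,1+a)$ variable times an independent copy of $e^{-\beta\Gamma_{\ell-1}}$. Since $e^{-s}s^n/n!\le\mathbf P(\Gamma_n\le s)\le s^n/n!$, for each fixed $x\in(0,1)$ we have
$$\mathbf P\Big(\max_{|u|=\ell}\mu(u)\ge x\Big)=e^{-\ell\log\ell+O(\ell)}.\tag{20}$$

Fix $\delta\in(0,1/2)$. If some level-$\ell$ node $u$ has mass at least $1-\delta$, then $S(u)\le-(1-2\delta)\ell$. As $S$ is $1$-Lipschitz, $R\ge b^{\lfloor(1-2\delta)\ell\rfloor}$.

Suppose instead that no level-$\ell$ node has mass at least $\delta$. Then at most $\ell/\delta$ nodes have mass at least $\delta$, and each has $S\ge-\ell$. Below them, $S$ rises by at least $1-2\delta$ per step. So $R\le C(\ell/\delta)\,b^{\ell/(1-2\delta)}$.

Applying (20) to both events and letting $\delta\to0$ gives
$$-\log\mathbf P(R>K)\sim\frac{\log K\,\log\log K}{\log b}.$$
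Inverting this relation proves the claim.

**Regime III.** We first reduce the rank to a distance. Let $Q(v)=\sum_{w\sim v}Y(v,w)$. By (9), $Q(v)=Y(v,w)+Y(w,v)/z$ for each neighbor $w$. Hence
$$Q(w)-Q(v)=(1-1/z)\big(S(w)-S(v)\big),\qquad Q(w)\le zQ(v).$$

The score $S$ is convex, tends to infinity and has nonzero increments. It therefore has a unique minimizer $v_0$. Suppose $v$ is at distance $n\ge1$ from $v_0$, and let $v_1$ be the first node on the path from $v_0$ to $v$. Minimality gives $Y(v_1,v_0)\ge Y(v_0,v_1)$, so $Y(v_1,v_0)\ge zQ(v_0)/(z+1)$. Also $Q(v)\ge z^{n-1}Y(v_1,v_0)$ by (9). Thus
$$\frac{z^n}{z+1}\le\frac{Q(v)}{Q(v_0)}\le z^n.$$
The set $\{S\le0\}$ therefore lies between two balls around $v_0$ of radii $|v_0|\pm C$, and
$$R\asymp b^{|v_0|}.\tag{21}$$

By convexity, $v_0$ lies in the subtree of $u$ exactly when $Y(u^-,u)>Y(u,u^-)$. Fix a path $v^*=u_0,u_1,\dots,u_\ell$, and put
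$$Z_j=\sum_{x^-=u_j,\ x\ne u_{j+1}}e^{-\theta\xi_x}W_x,\qquad\Xi=\sum_{j<\ell}z^{\ell-j}e^{\theta(\tau_{u_\ell}-\tau_{u_j})}Z_j.$$
Unfolding (9) gives
$$\mathbf P(|v_0|\ge\ell)=db^{\ell-1}\,\mathbf P(W>\Xi),$$
where $W=W_{u_\ell}$. The variable $W$, the $Z_j$ and the delays along the path are independent.

We use the following theorem [10; 13, Theorem 2.2]. Let $B_1,\dots,B_b$ be i.i.d., positive and bounded, with $\log B_1$ non-lattice and $b\,\mathbb EB_1=b\,\mathbb EB_1^\chi=1$ for some $\chi>1$. Then the nonnegative mean-one solution of $W\overset d=\sum B_iW_i$ has $\mathbf P(W>x)\sim Cx^{-\chi}$, with $0<C<\infty$. By (8), it applies with $B_i=ze^{-\theta\xi_i}$, and so
$$\mathbf P(W>\Xi)\asymp\mathbb E\min\{1,\Xi^{-\chi}\}.$$

We also need a negative moment of $W$. Let $G(x)=\mathbf P(W\le x)$. Keeping two terms in (8) gives
$$G(x)\le\big(x^{1/(4\theta)}+G(x^{3/4})\big)^2\le2x^{1/(2\theta)}+2G(x^{3/4})^2.$$
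Choose $x_0>0$ with $G(x_0)\le1/8$ and $x_0^{1/(4\theta)}\le1/16$. Then choose $0<s\le1/(4\theta)$ with $x_0^s\ge1/2$. For $x_{n+1}=x_n^{4/3}$, induction gives $G(x_n)\le x_n^s/4$. So $G(x)\le x^{3s/4}$ for $x\le x_0$. We can therefore fix an integer $J$ with $\mathbb EZ_j^{-\chi/J}<\infty$ for all $j$.

For $\ell\ge J$,
$$z^{\ell-J}e^{\theta(\tau_{u_\ell}-\tau_{u_J})}\prod_{j<J}Z_j^{1/J}\ \le\ \Xi\ \le\ z^\ell e^{\theta\tau_{u_\ell}}\sum_{j<\ell}z^{-j}Z_j.$$
The last sum has bounded mean, so it is at most $C$ with probability at least $1/2$, independently of $\tau_{u_\ell}$. Since $\mathbb Ee^{-\chi\theta\xi}=1/(1+\chi\theta)$, the two sides give
$$\mathbf P(W>\Xi)\asymp z^{-\chi\ell}(1+\chi\theta)^{-\ell}.$$
Using $1+\chi\theta=bz^\chi$, we obtain $\mathbf P(|v_0|\ge\ell)\asymp z^{-2\chi\ell}$. By (21), $\mathbf P(R>K)\asymp K^{-2\chi\log z/\log b}$.

**Regime IV.** Here $S(v)=\log(\pi(v^*)/\pi(v))$. Since $\pi_N\to\pi$ in $\ell^1$ and no node ties with the source, $R$ is also the limiting rank under rumor centrality. The two list lengths are therefore equal. □

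### 6.3 Proof of Theorem 3

In this proof, the constants $c$ and $C$ depend only on $d$. Put $b=d-1$, $B=\Delta-1$ and $\beta=\sqrt{bB}-1$, so that $\beta\asymp\sqrt\Delta$.

**Limiting masses.** The susceptible nodes on the boundary of a branch form a two-type Markov branching process with growth rate $\beta$. It is irreducible, has bounded offspring and never dies out. After multiplication by $e^{-\beta s}$, its type counts converge almost surely and in $L^2$ to a positive random multiple of a fixed vector [2, Chapter V].

If the branch has $n_o$ infected ordinary nodes and $n_h$ infected hubs, its boundary counts are $Bn_h-n_o+O(1)$ and $bn_o-n_h+O(1)$. This linear map is invertible. Hence the size share and the volume share of $T_u^{v^*}$ have the same limit,
$$\mu(u)\propto e^{-\beta\tau_u}U_u,\qquad U_u=\sum_{x^-=u}e^{-\beta\xi_x}U_x.$$
We normalize so that $\mathbb EU_w=1$ for hubs $w$, and define the split vectors $D_u$ as before. Since $\sqrt{bB}<1+2\beta$, second moments again give $\max_{|u|=j}\mu(u)\to0$.

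**The split at a hub.** For a hub $w$, the variable $U_w$ is a sum of $B$ independent copies of
$$X=e^{-\beta\xi}\sum_{j=1}^be^{-\beta\xi_j}U_j,$$
where the $U_j$ are copies of $U_w$. Therefore
$$\mathbb EU_w^2\le1+B\,\mathbb EX^2\le1+\frac{(1+\beta)^2}{(1+2\beta)^2}\,\mathbb EU_w^2+\frac b{1+2\beta}.$$
This gives $\mathbb EU_w^2\le C$, and so $\mathbf P(U_w\ge1/2)\ge c$ by the Paley–Zygmund inequality. For $1\le s\le\beta$, requiring $\xi,\xi_1\le s/\beta$ and $U_1\ge1/2$ shows that
$$\mathbf P(X\ge e^{-2s}/2)\ge cs^2/B.$$

Call $w$ *$s$-good* if $U_w\le e^s$ and at least two of its $B$ summands are at least $e^{-2s}/2$. Dividing the summands into two halves, we get
$$\mathbf P(w\text{ is not }s\text{-good})\le e^{-s}+2e^{-cs^2}\le Ce^{-s}\qquad(1\le s\le\beta).\tag{22}$$
At an $s$-good hub, $|\log U_w|\le3s$ and every entry of $D_w$ is at most $1-e^{-3s}/2$.

Let $w_1,\dots,w_d$ be the hubs adjacent to the source. Put $\Lambda_i=\log U_{w_i}-\beta\xi_{w_i}$, so that $\mu(w_i)\propto e^{\Lambda_i}$. Let $\mathcal F$ be generated by all delays other than the $\xi_{w_i}$. Given $\mathcal F$, the $\Lambda_i$ are independent with densities at most $1/\beta$.

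**Part 1.** Fix a constant $s\ge1$ such that all $w_i$ are $s$-good with probability at least $1/2$, and put $\delta=e^{-3s}/2$. Suppose they are. For large $\beta$, the event
$$\xi_{w_1}\in[1,2],\qquad|\Lambda_1-\Lambda_2|\le\delta,\qquad\xi_{w_i}\ge3\ \text{ for }i\ge3$$
has conditional probability at least $c/\beta$. On this event $\Lambda_i\le\Lambda_1$ for $i\ge3$, so every $\mu(w_i)$ is at most $1/(1+e^{-\delta})\le1/2+\delta/4$. For each child $x$ of $w_i$,
$$\mu(w_i)+\mu(x)\le(1/2+\delta/4)(2-\delta)<1.$$
In particular, all nodes below level one have mass less than $1/2$. Every hub $w$ and each of its children $x$ thus satisfy $\mu(w)\le0.6$ and $\mu(w)+\mu(x)<1$.

Let $S(v)=\lim_N(F_\infty(v)-F_\infty(v^*))$. For $B\ge2b$, equation (3) gives
$$S(w)-S(w^-)=B\log\frac1{\mu(w)}-b\log\frac1{1-\mu(w)}>0,$$
$$S(x)-S(w^-)=B\log\frac{1-\mu(x)}{\mu(w)}+b\log\frac{1-\mu(w)}{\mu(x)}>0.$$
So $S>0$ away from the source, and $\min_{|u|=L}S(u)\to\infty$. By Lemma 2, the source is the unique minimizer of $F_\infty$ for all large $N$. Fatou's lemma gives $\liminf_N\mathbf P_c\ge c/\beta$.

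**Part 2.** Let $g_1$ be the gap between the largest and the second largest $\Lambda_i$, and let $g_2$ be the gap between the second and the third. Given $\mathcal F$, the pair $(g_1,g_2)$ has density at most $d^3/\beta^2$ on $[0,\infty)^2$.

If the source is a rumor center for infinitely many $N$, then $\max_i\mu(w_i)\le1/2$. This implies $e^{g_1}\le1+de^{-g_2}$, and hence $g_1\le de^{-g_2}$. That region has area $d$, so $\limsup_N\mathbf P_c\le d^4/\beta^2$.

For the original ITE, let $w$ be the heaviest neighbor of the source. Let $H'$ be the entropy of the normalized masses of the other $d-1$ neighbors. If the source minimizes $F_1$ for infinitely many $N$, then (2) gives $h_1(v^*)\ge h_1(w)$. By the chain rule for entropy, this reads
$$(1-\mu(w))H'\ge\mu(w)H(D_w).$$

Let $\sigma$ be the least integer $s\ge1$ for which all $w_i$ are $s$-good. It is $\mathcal F$-measurable. By (17), $H'\le Ce^{-g_2/2}$ and $H(D_w)\ge e^{-3\sigma}/4$. Also $(1-\mu(w))/\mu(w)\le de^{-g_1}$. The last display therefore forces $g_1+g_2/2\le C\sigma$. By (22),
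$$\limsup_N\mathbf P_c\le\mathbf P(\sigma>\beta)+C\beta^{-2}\,\mathbb E\big[\sigma^2\mathbf 1_{\sigma\le\beta}\big]\le C\beta^{-2}.$$

**Part 3.** We extend the symmetry argument behind the bound $1/2$ in [15]. Just before a second hub is infected, the infected tree is a star with a hub at its center and $M\le\Delta$ leaves. One of these leaves is the source.

Given the star, the law of the subsequent spread is invariant under the network automorphisms that preserve the star, and these act transitively on its leaves. For $N\ge\Delta+2$, a label-free estimator thus returns each leaf with the same probability. Hence $\mathbf P_c\le\mathbb E[1/M]$.

From a star with $j$ leaves, a new hub is infected at rate $jb$ and a new leaf at rate $\Delta-j$. So $\mathbf P(M=j)\le jb/\Delta$. Taking $J=\lceil\sqrt\Delta\rceil$, we conclude that
$$\mathbb E[1/M]\le\frac{Jb}\Delta+\frac1J\le C\Delta^{-1/2}.\qquad\square$$

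## 7 CONCLUSION

A shorter structural code need not locate the source better. On regular trees, the ITE estimator gains, loses and regains asymptotic optimality as its depth increases, with transitions at the typical and the largest distance reached by the infection. Full depth takes linear time and asymptotically matches ML on regular trees. On biregular trees with one degree fixed and the other large, it attains the optimal order of detection, which the rumor center and the original ITE both miss. The critical depth $\gamma_2\log N$, random degree sequences and networks with cycles remain open.
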